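# Infeasible Interior Point Methods using the Nesterov-Todd Direction on Non-Monotone Semi-definite Linear Complementarity Problems of Finite Handicap: Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sim showed that an infeasible predictor-corrector algorithm with the Nesterov-Todd (NT) direction solves a monotone semi-definite linear complementarity problem of order $n$ in $\mathcal O(nL)$ iterations, provided the starting point is well centered and dominates a solution. Here $L$ is the logarithm of the required error reduction. We keep these conditions on the starting point and replace monotonicity by finiteness of a *handicap* $\kappa$, defined through eigenvalues of matrix products. The handicap is finite whenever the NT system is nonsingular at all positive definite pairs and remains so under small changes of the data.

With neighborhood radii suited to $\kappa$, the same algorithm needs $\mathcal O((1+\kappa)^2n^{\theta}L)$ iterations, where $\theta=1/(2-\log_2(1+4\kappa))<1$ for $\kappa<1/4$, and $\theta=1$ otherwise. A two-phase NT algorithm that is given $\kappa$ needs $\mathcal O((1+\kappa)\sqrt n\,(L+\ln n))$ iterations for every finite $\kappa$.

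## 1 Introduction

A semi-definite linear complementarity problem (SDLCP) asks for two positive semi-definite matrices that satisfy a linear system and have product zero. Interior point methods for monotone SDLCPs, which include semi-definite programs, go back to Kojima, Shindoh and Hara [9]. From a well-centered feasible point they need $\mathcal O(\sqrt nL)$ iterations. Homogeneous models attain this order without a feasible point [19, 20], and other barriers do better on semi-definite programs with few constraints [17].

The usual bounds for methods that follow the infeasible central path are linear in $n$. Sim [16, Theorem 2] proved the bound $\mathcal O(nL)$ on monotone SDLCPs for the predictor-corrector algorithm of Potra and Sheng [14] with the NT direction [12]. For linear programs, Roos [15] conjectured a pointwise estimate along the path that would lower $n$ to $\sqrt n$. Gu and Roos [5] refuted that estimate.

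For complementarity problems in vectors, monotonicity is not needed. The $P_*(\kappa)$ problems of Kojima, Megiddo, Noma and Yoshise are solved in $\mathcal O((1+\kappa)\sqrt nL)$ iterations by feasible methods [8], and in $\mathcal O((1+\kappa)^2nL)$ iterations by an infeasible predictor-corrector method [13]. Ma, Végh and Vladu [11] recently obtained a running time that depends on $\sqrt\kappa$.

The standard extension to matrices is the Cartesian $P_*(\kappa)$ property [10]. It lets one diagonal block compensate for another, so for a single block, the setting of [16], it is just monotonicity. Chua and Yi [3] prove convergence of a continuation method on some non-monotone problems over symmetric cones. We know of no earlier interior point iteration bound for non-monotone SDLCPs with a single block.

This paper removes monotonicity from Sim's theorem. We define a handicap $\kappa$ that is zero exactly for monotone problems and agrees with the usual handicap for vectors. The results are as follows, where the iteration bounds assume a well-centered starting point that dominates a solution up to a constant factor.

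1. The handicap is finite throughout the interior of the set of operators for which the NT direction is always uniquely defined (Proposition 2). For example, it is finite for $Y=AXA^T+Q$ with any $A$ whose symmetric part is positive definite, and we compute it exactly in this case (Proposition 3).
2. With suitable radii, the algorithm of [16] needs $\mathcal O((1+\kappa)^2n^{\theta}L)$ iterations, with $\theta$ as in the abstract (Theorem 2). The exponent is $1/2$ at $\kappa=0$ and is below $1$ for $\kappa<1/4$. For fixed $\kappa\in(0,1/4)$, a sublinear bound for this algorithm appears to be new even for vectors.
3. A two-phase algorithm needs $\mathcal O((1+\kappa)\sqrt n(L+\ln n))$ NT steps for every finite $\kappa$ (Theorem 3).

The main tool is a comparison inequality for pairs of matrices (Proposition 5). Applied to three points of the central path, it controls how a measure of distance behaves when a parameter interval is bisected. This bounds the total number of steps even though individual steps may be short.

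As in the vector case, $\kappa$ need not be polynomial in the size of the data. We do not improve the dependence on $\kappa$ that [11] obtains for vectors.

### 1.1 Facts and Notation

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with a fixed block diagonal pattern, and let $\tilde n=\dim\mathbb S$. One block gives the setting of [16], and blocks of order one give vectors. We write $U\bullet V=\mathrm{Tr}(UV)$ and $U\circ V=(UV+VU)/2$. The Frobenius norm is $\|\cdot\|$, the operator norm of a matrix is $\|\cdot\|_2$, and $U_+$ is the positive part of $U$. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

A *scaling* is an invertible matrix $P$ with the given block pattern. It acts on a pair $(U,V)$ by
$$\tilde U=PUP^T,\qquad \tilde V=P^{-T}VP^{-1}.$$
A tilde on the first or second member of any pair has this meaning. Scaling preserves $U\bullet V$ and the eigenvalues of $UV$.

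**Fact 1 ([12])** *If $X,Y\succ0$, there is a scaling, called an NT scaling, with $\tilde X=\tilde Y=:Z\succ0$. The matrix $Z^2$ is similar to $XY$.*

We call $Z$ the NT point of $(X,Y)$. The next fact is a case of Ky Fan's majorization theorem.

**Fact 2 ([2, Proposition III.5.3])** *Let $X,Y\succ0$, and let $H=\tilde X\circ\tilde Y$ in any scaling. Then $\lambda_{\max}(XY)\le\lambda_{\max}(H)$, and $\sum_if(\lambda_i(XY))\le\sum_if(\lambda_i(H))$ for every convex $f:\mathbb R\to\mathbb R$.*

## 2 A Predictor-Corrector Algorithm on an SDLCP of Finite Handicap

Given linear maps $\mathcal A,\mathcal B:\mathbb S\to\mathbb R^{\tilde n}$ and $q\in\mathbb R^{\tilde n}$, the SDLCP is
$$XY=0,\qquad \mathcal A(X)+\mathcal B(Y)=q,\qquad X,Y\succeq0.\tag{1}$$
Let $\mathcal K=\{(U,V):\mathcal A(U)+\mathcal B(V)=0\}$. The eigenvalues of $UV$ may be complex. Put
$$\varphi(U,V)=2\sum_{i=1}^n\big(|\lambda_i(UV)|+\mathrm{Re}\,\lambda_i(UV)\big).\tag{2}$$

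**Definition 1** *The handicap of $(\mathcal A,\mathcal B)$ is the least $\kappa\ge0$ such that*
$$U\bullet V\ge-\kappa\,\varphi(U,V)\quad\text{for all }(U,V)\in\mathcal K.\tag{3}$$
*It is infinite if there is no such $\kappa$.*

For $\kappa=0$, (3) is monotonicity. For vectors, $\varphi(u,v)=4\sum_i(u_iv_i)_+$, so (3) is the $P_*(\kappa)$ property. In general $\varphi(U,V)\ge4\sum_j(U_j\bullet V_j)_+$, where $j$ runs over the diagonal blocks. Hence every Cartesian $P_*(\kappa)$ problem satisfies (3).

From the statement of Algorithm 1 onwards we assume the following.

**Assumption 1** *(a) Inequality (3) holds with a finite $\kappa$. We write $\chi=1+4\kappa$.*

*(b) Problem (1) has a solution $(X^*,Y^*)$.*

We first express (3) in terms of norms. For vectors, an operator norm description of the handicap appears in [11]. Our proof uses the minimal vector argument of Kempf and Ness [7].

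**Proposition 1** *For $U,V\in\mathbb S$, the infimum of $\|\tilde U+\tilde V\|^2$ over all scalings is $\varphi(U,V)$. Hence (3) is equivalent to either of the following, required for all $(U,V)\in\mathcal K$ and all scalings:*
$$U\bullet V\ge-\kappa\|\tilde U+\tilde V\|^2,\tag{4}$$
$$\|\tilde U-\tilde V\|^2\le(1+4\kappa)\|\tilde U+\tilde V\|^2.\tag{5}$$

*Proof:* Let $\mathcal C$ be the closure of the set of all scaled pairs $(\tilde U,\tilde V)$. It is invariant under scaling, and the product of each pair in it has the same characteristic polynomial as $UV$. Let $(U',V')$ minimize $\|U'\|^2+\|V'\|^2$ on $\mathcal C$. Differentiating along $P=e^{tS}$ gives $S\bullet(U'^2-V'^2)=0$ for all $S\in\mathbb S$. Thus $U'^2=V'^2$.

For $G=U'V'$ we now have $G^TG=V'^4=U'^4=GG^T$. So $G$ is normal, and
$$2\sum_i|\lambda_i(UV)|=2\,\mathrm{Tr}\big((G^TG)^{1/2}\big)=\|U'\|^2+\|V'\|^2 .$$
Adding $2U\bullet V=2\sum_i\mathrm{Re}\,\lambda_i(UV)$ proves the first claim, and with it the equivalence of (3) and (4). Finally, (4) and (5) are equivalent because $\|\tilde U-\tilde V\|^2=\|\tilde U+\tilde V\|^2-4U\bullet V$. $\square$

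At $X,Y\succ0$, written in an NT scaling, the *NT system* is
$$\mathcal A(\Delta X)+\mathcal B(\Delta Y)=-r,\qquad \Delta\tilde X+\Delta\tilde Y=R.\tag{6}$$
With $R=\sigma\tau Z^{-1}-Z$, this is system (5)-(6) of [16]. Let $\mathcal W$ be the set of all $(\mathcal A,\mathcal B)$ for which (6) is nonsingular at every $X,Y\succ0$. The next result shows that Assumption 1(a) excludes only boundary points of $\mathcal W$.

**Proposition 2** *Every $(\mathcal A,\mathcal B)$ of finite handicap lies in $\mathcal W$. Every interior point of $\mathcal W$ has finite handicap.*

*Proof:* System (6) is square. If the handicap is finite, (5) shows that its homogeneous version has only the zero solution.

Now let $(\mathcal A,\mathcal B)$ be interior to $\mathcal W$. The function $\varphi$ is nonnegative, continuous and homogeneous of degree two. By compactness it suffices to show that $\varphi>0$ on the unit sphere of $\mathcal K$.

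Suppose a unit pair $(U,V)\in\mathcal K$ has $\varphi(U,V)=0$. Given $\eta\in(0,1/2)$, choose a scaling in which $R=\tilde U+\tilde V$ has norm below $\eta$. By the singular value decomposition and an orthogonal change of basis, we may take $P=\mathrm{Diag}(p_1,\dots,p_n)$ with $p_i>0$. Then
$$R_{ij}=p_ip_jU_{ij}+V_{ij}/(p_ip_j).$$
If $p_ip_j\ge1$, subtract $R_{ij}/(p_ip_j)$ from $U_{ij}$. Otherwise subtract $p_ip_jR_{ij}$ from $V_{ij}$. The new pair $(U',V')$ is within $\eta$ of $(U,V)$ and satisfies $\tilde U'+\tilde V'=0$.

Compose $(\mathcal A\ \mathcal B)$ with the orthogonal projection onto $(U',V')^\perp$. This changes the operator by at most $2\eta$ times its norm and puts $(U',V')$ in its kernel. The NT system of the new operator is then singular at $X=P^{-1}P^{-T}$, $Y=P^TP$. Letting $\eta\to0$ gives a contradiction. $\square$

In particular, Assumption 1(a) implies that $(\mathcal A\ \mathcal B)$ is onto, so $\dim\mathcal K=\tilde n$.

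The maps $X\mapsto AXA^T$ are a classical family in the theory of SDLCPs; see [4]. They show that every handicap occurs with a single block of any order $n\ge2$.

**Proposition 3** *Let $\mathbb S$ have one block, and let the equation in (1) be $Y=AXA^T+Q$. Suppose $A=H+S$ with $H\succ0$ and $S^T=-S$. Put $t=\|H^{-1/2}SH^{-1/2}\|_2$. Then the handicap is $\max\{0,(t^2-1)/4\}$.*

*Proof:* For a complex vector $x\ne0$, the number $x^*Ax$ is nonzero and its argument is at most $\omega=\arctan t$ in absolute value. Let $V=AUA^T$ and $UVx=\lambda x$. Multiplying on the left by $x^*A$ gives $z^*Az=\lambda\,x^*Ax$, where $z=UA^Tx$. Hence
$$\mathrm{Re}\,\lambda\ge|\lambda|\cos2\omega=|\lambda|\frac{1-t^2}{1+t^2}.$$
For the stated $\kappa$, this gives $\mathrm{Re}\,\lambda\ge-2\kappa(|\lambda|+\mathrm{Re}\,\lambda)$. Summing over the eigenvalues proves (3).

Conversely, let $t>1$. Scaling replaces $A$ by $P^{-T}AP^{-1}$. We may therefore assume that $H=I$ and that $A$ has the leading direct summand $\begin{pmatrix}1&t\\-t&1\end{pmatrix}$. For $U=\mathrm{Diag}(1,-1,0,\dots,0)$, the nonzero eigenvalues of $UV$ are $(1\pm it)^2$, and (3) holds with equality. $\square$

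We turn to the algorithm. For a starting pair $X_0,Y_0\succ0$, put $\tau_0=X_0\bullet Y_0/n$. The residual of the $k$th iterate is $r_k=\mathcal A(X_k)+\mathcal B(Y_k)-q$. Define
$$\mathcal N(\beta,\tau)=\{(X,Y):X,Y\succ0,\ \|Z^2-\tau I\|\le\beta\tau\},$$
$$\mathcal F(\tau)=\{(X,Y):\mathcal A(X)+\mathcal B(Y)=q+(\tau/\tau_0)r_0\},$$
where $Z$ is the NT point of $(X,Y)$.

**Algorithm 1** *Given $\epsilon>0$, choose radii $\beta_1,\beta_2>0$ with*
$$\frac{\sqrt{1+\chi^2}}4\cdot\frac{\beta_2^2}{1-\beta_2}\le\beta_1<\beta_2<\frac12,\tag{7}$$
*and put $\gamma=\beta_2-\beta_1$. Choose $(X_0,Y_0)\in\mathcal N(\beta_1,\tau_0)$. For $k=0,1,\dots$:*

(a1) *Stop if $\max\{X_k\bullet Y_k,\|r_k\|\}\le\epsilon$.*

(a2) *(Predictor) Solve (6) at $(X_k,Y_k)$ with $r=r_k$ and $R=-Z$. Put*
$$\delta_k=\frac{\|\Delta\tilde X\circ\Delta\tilde Y\|}{\tau_k},\qquad \alpha_{k,1}=\frac2{1+\sqrt{1+4\delta_k/\gamma}}.\tag{8}$$
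*Let $\alpha_{k,2}$ be the supremum of those $\bar\alpha<1$ for which $(X_k+\alpha\Delta X,Y_k+\alpha\Delta Y)\in\mathcal N(\beta_2,(1-\alpha)\tau_k)$ for all $\alpha\in[0,\bar\alpha]$. Take a step of any length $\alpha_k\in[\alpha_{k,1},\alpha_{k,2}]$. Stop if $\alpha_k=1$.*

(a3) *(Corrector) Put $\tau_{k+1}=(1-\alpha_k)\tau_k$. At the predicted point, solve (6) with $r=0$ and $R=\tau_{k+1}Z^{-1}-Z$. The full step gives $(X_{k+1},Y_{k+1})$.*

This is Algorithm 1 of [16], and only condition (7) differs. Three choices of radii are worth noting.

- All radii allowed in [16] satisfy (7) when $\chi\le\sqrt3$.
- The values $\beta_1=0.3$, $\beta_2=0.45$ used in the experiments of [16] satisfy (7) for all $\kappa\le1/2$.
- The values $\beta_1=1/(6\chi)$, $\beta_2=1/(3\chi)$ always satisfy (7).

The following is the usual invariance argument [14, 16], with (5) in place of monotonicity.

**Proposition 4** *Algorithm 1 is well defined, and $(X_k,Y_k)\in\mathcal N(\beta_1,\tau_k)\cap\mathcal F(\tau_k)$ for every iterate. If $\alpha_k=1$, the predicted point solves (1).*

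*Proof:* We use induction on $k$. The linear systems are nonsingular by Proposition 2. The residual and the parameter $\tau_k$ are both multiplied by $1-\alpha_k$, which gives membership in $\mathcal F(\tau_{k+1})$.

Along the predictor step,
$$(Z+\alpha\Delta\tilde X)\circ(Z+\alpha\Delta\tilde Y)=(1-\alpha)Z^2+\alpha^2\Delta\tilde X\circ\Delta\tilde Y.$$
The number $\alpha_{k,1}$ solves $\delta_k\alpha^2=\gamma(1-\alpha)$. So for $\alpha\le\alpha_{k,1}$, this matrix is within $\beta_2(1-\alpha)\tau_k$ of $(1-\alpha)\tau_kI$. A product with positive definite symmetric part is nonsingular. By continuity, both factors stay positive definite while $\alpha<1$, and Fact 2 gives $\alpha_{k,1}\le\alpha_{k,2}$. Also by continuity, the predicted point lies in $\mathcal N(\beta_2,\tau_{k+1})$ if $\alpha_k<1$, and solves (1) if $\alpha_k=1$.

For the corrector, write $\tau=\tau_{k+1}$ and $E=\Delta\tilde X-\Delta\tilde Y$. We have $\|R\|^2\le\beta_2^2\tau/(1-\beta_2)$, and (5) gives $\|E\|^2\le\chi\|R\|^2$. Since $R^2\bullet E^2\ge0$, condition (7) yields
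$$\|\Delta\tilde X\circ\Delta\tilde Y\|=\tfrac14\|R^2-E^2\|\le\tfrac14\sqrt{1+\chi^2}\,\|R\|^2\le\beta_1\tau.$$
For $t\in[0,1]$, the matrix
$$(Z+t\Delta\tilde X)\circ(Z+t\Delta\tilde Y)-\tau I=(1-t)(Z^2-\tau I)+t^2\Delta\tilde X\circ\Delta\tilde Y$$
has norm at most $((1-t)\beta_2+t^2\beta_1)\tau<\tau$. Thus the full step preserves positive definiteness. By Fact 2 it ends in $\mathcal N(\beta_1,\tau)$. $\square$

Since $\beta_1<1/2$, the NT point of the $k$th iterate satisfies
$$Z\succeq\sqrt{\tau_k/2}\,I,\qquad \|Z\|^2=X_k\bullet Y_k\le2n\tau_k,\qquad \|Z-\sqrt{\tau_k}I\|^2\le\tau_k/4.\tag{9}$$

## 3 Global Convergence and Iteration Complexity of the Algorithm

Fix $\rho\ge1$ such that
$$X^*\preceq\rho X_0,\qquad Y^*\preceq\rho Y_0.\tag{10}$$
Some $\rho$ works for every starting point. The hypothesis of [16, Theorem 2] is that $\|\tilde X^*\|,\|\tilde Y^*\|\le\sqrt{\tau_0}$ in the initial NT scaling. By (9), it implies (10) with $\rho=\sqrt2$.

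We begin with the comparison inequality. For vectors and $\sigma=0$, it is a standard estimate for $P_*(\kappa)$ problems [8, 13]. The terms involving $\sigma$ make it useful for nearby points as well.

**Proposition 5** *Let $X,Y\succ0$ have NT point $Z$. Suppose that $(X-X',Y-Y')\in\mathcal K$, that $\sigma\ge0$, and that*
$$\begin{pmatrix}X'&\sigma I\\ \sigma I&Y'\end{pmatrix}\succeq0.\tag{11}$$
*Then*
$$X\bullet Y'+X'\bullet Y-2\sigma\mathrm{Tr}Z\le\chi\,\big(X\bullet Y+X'\bullet Y'-2\sigma\mathrm{Tr}Z\big).\tag{12}$$

*Proof:* Condition (11), the inner products in (12), and $\mathrm{Tr}Z=\sum_i\sqrt{\lambda_i(XY)}$ are invariant under scaling. Apply an NT scaling of the pair $(X+X',Y+Y')$ and drop the tildes. Then $X-Y'=Y-X'$. With $U=X-X'$ and $V=Y-Y'$, it follows that
$$\tfrac14\|U+V\|^2=(X-Y')\bullet(Y-X')=X\bullet Y+X'\bullet Y'-(X\bullet X'+Y\bullet Y').$$

The singular values of $X^{1/2}Y^{1/2}$ sum to $\mathrm{Tr}Z$. Choose an orthogonal matrix $O$ with $\mathrm{Tr}(X^{1/2}Y^{1/2}O)=\mathrm{Tr}Z$. Multiply (11) by $F^T$ on the left and $F$ on the right, where
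$$F=\begin{pmatrix}X^{1/2}\\-Y^{1/2}O\end{pmatrix},$$
and take the trace. This gives $X\bullet X'+Y\bullet Y'\ge2\sigma\mathrm{Tr}Z$.

Hence $\|U+V\|^2\le4g$, where $g$ is the bracket on the right of (12). The left side of (12) equals $g-U\bullet V$. By (4), this is at most $g+4\kappa g$. $\square$

For $0<\tau\le\tau_0$ and $\nu=\tau/\tau_0$, put
$$(X^\tau,Y^\tau)=\nu(X_0,Y_0)+(1-\nu)(X^*,Y^*)\in\mathcal F(\tau).$$

**Proposition 6** *If $(X,Y)\in\mathcal F(\tau)$, $X,Y\succ0$ and $X\bullet Y\le2n\tau$, then*
$$X\bullet Y^\tau+X^\tau\bullet Y\le4\chi\rho n\tau,\tag{13}$$
$$X\bullet Y_0+X_0\bullet Y\le4\chi\rho n\tau_0,\qquad X\bullet Y^*+X^*\bullet Y\le4\chi\rho^2n\tau.\tag{14}$$

*Proof:* By (10), $X^\tau\bullet Y^\tau\le(\nu^2+2\rho\nu(1-\nu))n\tau_0\le2\rho n\tau$. Proposition 5 with $\sigma=0$ gives (13). Then (14) follows from $X^\tau\succeq\nu X_0$, $X^\tau\succeq X^*/\rho$, and the same inequalities for $Y^\tau$. $\square$

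Define
$$\theta(\kappa)=\begin{cases}\dfrac1{2-\log_2(1+4\kappa)},&0\le\kappa<1/4,\\[2mm]1,&\kappa\ge1/4.\end{cases}$$
Both theorems of this section follow from the next count, which we prove in Subsection 3.1.

**Lemma 1** *For every $b\in(0,\tau_0]$, the number of iterations $k$ with $\tau_k\in(b/2,b]$ is*
$$\mathcal O\big(\chi^{3/2}\gamma^{-1/2}(\rho^2n)^{\theta(\kappa)}\big).$$

**Theorem 1** *Let Assumption 1 hold, and run Algorithm 1 without the test (a1). Either it stops at a solution of (1), or its iterates are bounded and all their accumulation points solve (1).*

*Proof:* In an infinite run, $\tau_k\to0$ by Lemma 1. The iterates are bounded by (14). By Proposition 4 and (9), both $r_k$ and $X_k\bullet Y_k$ tend to zero. $\square$

We may assume $\epsilon\le\max\{n\tau_0,\|r_0\|\}$, since otherwise the starting point passes the test (a1). Put
$$L=1+\ln\frac{\max\{n\tau_0,\|r_0\|\}}{\epsilon}.$$

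**Theorem 2** *Let Assumption 1 and (10) hold. For every admissible choice of step lengths, Algorithm 1 stops within*
$$\mathcal O\left(\frac{(1+\kappa)^{3/2}}{\sqrt{\beta_2-\beta_1}}\,(\rho^2n)^{\theta(\kappa)}\,L\right)$$
*iterations, either at a solution or at an iterate with $\max\{X_k\bullet Y_k,\|r_k\|\}\le\epsilon$. In particular, for $\rho=\mathcal O(1)$ the bound is*

*(a) $\mathcal O(n^{\theta(\kappa)}L)$ if $\kappa\le1/2$, $\beta_1=0.3$ and $\beta_2=0.45$;*

*(b) $\mathcal O((1+\kappa)^2n^{\theta(\kappa)}L)$ for any $\kappa$, if $\beta_1=1/(6\chi)$ and $\beta_2=1/(3\chi)$.*

*Proof:* By Proposition 4 and (9), the test (a1) succeeds once $\tau_k/\tau_0\le\epsilon/(2\max\{n\tau_0,\|r_0\|\})$. Apply Lemma 1 to the $\mathcal O(L)$ values $b=\tau_0,\tau_0/2,\tau_0/4,\dots$ above this threshold. $\square$

**Remark 1** We have $\theta(\kappa)\le\frac12+3\kappa$. So the bound in (a) is $\mathcal O(\sqrt nL)$ whenever $\kappa=\mathcal O(1/\ln n)$.

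### 3.1 Proof of Lemma 1

We first bound the step length in terms of an arbitrary representation of the residual.

**Proposition 7** *Suppose $\mathcal A(S)+\mathcal B(T)=r_k$. In the NT scaling of $(X_k,Y_k)$, put $w=(\|\tilde S\|+\|\tilde T\|)/\sqrt{\tau_k}$. Then*
$$1/\alpha_k\le\sqrt{\chi/\gamma}\,(3\sqrt n+w).$$

*Proof:* The predictor direction satisfies $(\Delta X+S,\Delta Y+T)\in\mathcal K$ and $\Delta\tilde X+\Delta\tilde Y=-Z$. For $E=\Delta\tilde X-\Delta\tilde Y$, inequality (5) gives
$$\|E\|\le\sqrt\chi\,(\|Z\|+w\sqrt{\tau_k})+w\sqrt{\tau_k}.$$
Also $4\tau_k\delta_k=\|Z^2-E^2\|\le(\|Z\|+\|E\|)^2$. With (9), we obtain $\sqrt{\delta_k}\le\sqrt\chi(\sqrt{2n}+w)$. By (8), $1/\alpha_k\le1+\sqrt{\delta_k/\gamma}$, and the claim follows. $\square$

Take $(S,T)=(X^{\tau_k}-X^*,Y^{\tau_k}-Y^*)$. For $X'\succeq0$, (9) gives
$$\|\tilde X'\|\le\mathrm{Tr}\tilde X'\le\sqrt{2/\tau_k}\;X'\bullet Y_k,$$
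and the analogous bound holds for $Y'\succeq0$. By (13) and (14), $w\le12\chi\rho^2n$. Hence $1/\alpha_k=\mathcal O(\chi^{3/2}\gamma^{-1/2}\rho^2n)$. An iteration with $\tau_k>b/2$ lowers $\tau_k$ by at least $\alpha_kb/2$, so this proves Lemma 1 for $\kappa\ge1/4$.

**In the rest of this subsection, $1\le\chi<2$.** We will represent the residual by short chords of the central path. The path must first be shown to exist.

**Proposition 8** *For each $\tau\in(0,\tau_0]$, there is a positive definite pair $(X(\tau),Y(\tau))\in\mathcal F(\tau)$ with $X(\tau)Y(\tau)=\tau I$.*

*Proof:* Let $(X'_s,Y'_s)$, $s\in[0,1]$, be the segment from $(\sqrt\tau I,\sqrt\tau I)$ to $(X^\tau,Y^\tau)$. Let $J$ be the set of $s$ for which
$$\mathcal A(X)+\tau\mathcal B(X^{-1})=\mathcal A(X'_s)+\mathcal B(Y'_s)$$
has a solution $X\succ0$. Then $0\in J$.

If the derivative of the left side vanishes on $U$, then $(U,V)\in\mathcal K$ with $V=-\tau X^{-1}UX^{-1}$. The scaling $P=\tau^{1/4}X^{-1/2}$ gives $\tilde U+\tilde V=0$, so $U=0$ by (5). By the inverse function theorem, $J$ is open in $[0,1]$.

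Proposition 5 with $\sigma=0$ shows that every solution satisfies
$$X\bullet Y'_s+\tau X'_s\bullet X^{-1}\le\chi(n\tau+X'_s\bullet Y'_s).$$
So $X$ and $X^{-1}$ are bounded uniformly in $s$, and $J$ is closed. Hence $1\in J$. $\square$

Fix one such pair for each $\tau$, and define
$$D(s,t)=X(s)\bullet Y(t)+X(t)\bullet Y(s)-2n\sqrt{st}.$$
Write the eigenvalues of $X(t)^{-1}X(s)$ as $\sqrt{s/t}\,x_i$. Those of $Y(t)^{-1}Y(s)$ are then $\sqrt{s/t}\,x_i^{-1}$, and
$$D(s,t)=\sqrt{st}\,\sum_i(x_i+x_i^{-1}-2)\ge0.\tag{15}$$

**Proposition 9** *Let $b/2\le s<t\le b$, $h=(t-s)/b$, and $\tau=(1-\xi)s+\xi t$ with $0<\xi<1$. Then*
$$\frac{D(s,\tau)}{\xi}+\frac{D(\tau,t)}{1-\xi}\le\chi\big(D(s,t)+nbh^4\big).\tag{16}$$

*Proof:* Apply Proposition 5 to $(X(\tau),Y(\tau))$, with
$$(X',Y',\sigma)=(1-\xi)\big(X(s),Y(s),\sqrt s\big)+\xi\big(X(t),Y(t),\sqrt t\big).$$
Both triples on the right satisfy (11), so their convex combination does too. Also $(X',Y')\in\mathcal F(\tau)$. Expanding gives $X'\bullet Y'=n\sigma^2+\xi(1-\xi)D(s,t)$. Since $Z=\sqrt\tau I$, inequality (12) reads
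$$(1-\xi)D(s,\tau)+\xi D(\tau,t)\le\chi\big(\xi(1-\xi)D(s,t)+n(\sqrt\tau-\sigma)^2\big).$$
Moreover,
$$0\le\sqrt\tau-\sigma=\frac{\xi(1-\xi)(\sqrt t-\sqrt s)^2}{\sqrt\tau+\sigma}\le\xi(1-\xi)h^2\sqrt b.$$
Dividing by $\xi(1-\xi)$ gives (16). $\square$

Divide $[b/2,b]$ into $2^j$ equal intervals $[s,t]$. Let $G_j$ be the sum of $D(s,t)/b$ over these intervals.

**Proposition 10** *For all $j\ge0$, we have $G_j\le12\rho^2n\,(\chi/2)^j$.*

*Proof:* The midpoint $(X',Y')$ of $(X(b),Y(b))$ and $(X^*,Y^*)$ lies in $\mathcal F(b/2)$. By (14), $X'\bullet Y'\le nb/4+\chi\rho^2nb$. Apply Proposition 5 to $(X(b/2),Y(b/2))$ with $\sigma=0$, and discard the nonnegative terms on the left that involve $X^*$ or $Y^*$. This gives
$$\tfrac12D(b/2,b)\le\chi\big(\tfrac34+\chi\rho^2\big)nb.$$
Since $\chi<2$, we get $G_0\le11\rho^2n$.

Summing (16) with $\xi=1/2$ and $h=2^{-j-1}$ over the $2^j$ intervals gives
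$$G_{j+1}\le\frac\chi2\big(G_j+n2^{-3j-4}\big).$$
Since $2/\chi\le2$, it follows that $(2/\chi)^{j+1}G_{j+1}\le(2/\chi)^jG_j+n2^{-2j-4}$. The last terms sum to $n/12$ over all $j$. $\square$

**Proposition 11** *Let $b/2\le s<t\le b$ and $h=(t-s)/b\le1/\sqrt n$. The number of iterations $k$ with $\tau_k\in(s,t]$ is $\mathcal O\big(\gamma^{-1/2}(1+D(s,t)/b)\big)$.*

*Proof:* Let $\tau=\tau_k\in(s,t]$, and use the NT scaling of $(X_k,Y_k)$.

We first compare the iterate with the central point. Proposition 5 with $(X',Y',\sigma)=(X(\tau),Y(\tau),\sqrt\tau)$, together with (9), gives
$$Z\bullet\big(\tilde X(\tau)+\tilde Y(\tau)-2\sqrt\tau I\big)\le\chi\|Z-\sqrt\tau I\|^2\le\tau/2.$$
The matrix in parentheses is positive semi-definite, because $\tilde Y(\tau)=\tau\tilde X(\tau)^{-1}$. By (9), its trace is at most $\sqrt\tau$. Hence
$$\|\tilde X(\tau)\|_2,\ \|\tilde Y(\tau)\|_2\le3\sqrt\tau.\tag{17}$$

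Next let $u\in\{s,t\}$, and write the eigenvalues of $X(\tau)^{-1}X(u)$ as $\sqrt{u/\tau}\,x_i$. Put $g_i=x_i+x_i^{-1}-2$ and $g=\sum_ig_i$. By (15), (16) and $nh^4\le1$,
$$g\le2D(u,\tau)/b\le4\big(1+D(s,t)/b\big).$$
For $\tau=t$ this bound is immediate.

We have $|x_i^{\pm1}-1|\le g_i+\sqrt{g_i}$, so the vectors $(x_i^{\pm1}-1)_i$ have norm at most $1+2g$. Also $\sqrt{u/\tau}\le\sqrt2$ and $|\sqrt{u/\tau}-1|\le2h$. With (17), we obtain
$$\begin{aligned}\|\tilde X(u)-\tilde X(\tau)\|&\le\|\tilde X(\tau)\|_2\,\big\|\tilde X(\tau)^{-1/2}\tilde X(u)\tilde X(\tau)^{-1/2}-I\big\|\\&\le3\sqrt\tau\big(\sqrt2(1+2g)+2h\sqrt n\big)\\&=\mathcal O\big(\sqrt\tau\,(1+D(s,t)/b)\big).\end{aligned}$$
The same bound holds for $\|\tilde Y(u)-\tilde Y(\tau)\|$.

Now apply Proposition 7 with the chord
$$(S,T)=\frac\tau{t-s}\big(X(t)-X(s),\,Y(t)-Y(s)\big),$$
which satisfies $\mathcal A(S)+\mathcal B(T)=r_k$. Since $\tau/(t-s)\le1/h$ and $\sqrt n\le1/h$,
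$$1/\alpha_k=\mathcal O\big(\gamma^{-1/2}(1+D(s,t)/b)/h\big).$$
The interval has length $hb$, and each iteration starting in it lowers $\tau_k$ by at least $\alpha_kb/2$. The count follows. $\square$

To finish the proof of Lemma 1, let $\theta=\theta(\kappa)$ and $j=\lceil\theta\log_2(\rho^2n)\rceil$. Since $\theta\ge1/2$, Proposition 11 applies to each of the $2^j$ intervals. So the number of iterations with $\tau_k\in(b/2,b]$ is $\mathcal O(\gamma^{-1/2}(2^j+G_j))$. Here $2^j\le2(\rho^2n)^\theta$, and Proposition 10 gives
$$G_j\le12(\rho^2n)^{1-\theta(1-\log_2\chi)}=12(\rho^2n)^\theta.$$
This proves Lemma 1. $\square$

## 4 A Two-Phase Algorithm for an Arbitrary Finite Handicap

The dependence of the exponent on $\kappa$ can be avoided by reducing the residual first. Doing so is a convex problem whatever the handicap may be.

Consider the following auxiliary SDLCP of order $2n$. Its unknowns $\mathbf X=\mathrm{Diag}(X,Y)$ and $\mathbf Y$ lie in $\mathbb S\times\mathbb S$, viewed as a space of block diagonal matrices:
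$$\mathbf X\mathbf Y=0,\qquad \mathcal A(X)+\mathcal B(Y)=q,\qquad \mathbf Y\in\mathcal K^\perp,\qquad \mathbf X,\mathbf Y\succeq0.\tag{18}$$
It has $2\tilde n$ linear equations, whose kernel is $\mathcal K\times\mathcal K^\perp$. Its handicap is therefore zero, and $(\mathrm{Diag}(X^*,Y^*),0)$ is a solution.

The pair obtained from (18) may be badly centered for (1). The second phase raises the small eigenvalues of its NT point and then lowers all eigenvalues together. This adapts target following [6] to the scaled space of [18], with a one-sided proximity measure in the spirit of [1].

**Algorithm 2** *Given $\epsilon$, $\kappa$ and $(X_0,Y_0)\in\mathcal N(1/2,\tau_0)$, put*
$$\nu=\frac{\epsilon}{2\max\{n\tau_0,\|r_0\|\}},\qquad\eta=\frac1{8\chi\sqrt n}.$$

(b1) *Run Algorithm 1 on (18) with $\beta_1=0.3$ and $\beta_2=0.45$, starting from $\mathbf X_0=\mathrm{Diag}(X_0,Y_0)$ and $\mathbf Y_0=\tau_0\mathbf X_0^{-1}$. Replace the test (a1) by $\tau_k\le\nu\tau_0$. Let $\mathrm{Diag}(X',Y')$ be the final value of $\mathbf X$.*

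(b2) *Put $(X,Y)=(1-\nu)(X',Y')+\nu(X_0,Y_0)$. Let $a$ and $b$ be the least and greatest eigenvalues of its NT point.*

(b3) *While $nb^2>\epsilon$, do the following. Put*
$$(a',b')=\begin{cases}(\min\{(1+\eta)a,b\},\,b),&a<b,\\((1-\eta)a,\,(1-\eta)a),&a=b.\end{cases}$$
*Obtain $M$ from the current NT point $Z$ by projecting each eigenvalue onto $[a',b']$. Solve (6) with $r=0$ and $R=2(M-Z)$, take the full step, and replace $(a,b)$ by $(a',b')$.*

**Proposition 12** *Throughout (b3), we have $X,Y\succ0$ and*
$$Z\preceq bI,\qquad\|(aI-Z)_+\|\le\frac a{8\chi}.\tag{19}$$

*Proof:* The claim holds after (b2). Suppose it holds before a step. If $a<b$, then $M-Z=(a'I-Z)_+$. If $a=b$, then $M=a'I$ and $aI-Z\succeq0$. In both cases,
$$\|M-Z\|\le\|(aI-Z)_+\|+\eta a\sqrt n\le\frac a{4\chi}.$$

Put $E=(\Delta\tilde X-\Delta\tilde Y)/2$. By (5), $\|E\|^2\le a^2/(16\chi)$. In the old scaling, the new pair is $(M+E,M-E)$. It is positive definite because $M\succeq a'I$ and $a'\ge7a/8>\|E\|$.

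The symmetrized product of the new pair is $H=M^2-E^2$, and
$$a'^2I-E^2\preceq H\preceq b'^2I.$$
Let $Z'$ be the new NT point. Fact 2 gives $Z'\preceq b'I$. Applied with $f(x)=(a'^2-x)_+^2$, it also gives
$$\|(a'^2I-Z'^2)_+\|\le\|(a'^2I-H)_+\|\le\|E^2\|\le\frac{a^2}{16\chi}.$$
Therefore $\|(a'I-Z')_+\|\le a^2/(16\chi a')\le a'/(8\chi)$. $\square$

**Theorem 3** *Let Assumption 1 and (10) hold. Algorithm 2 returns $X,Y\succ0$ with*
$$X\bullet Y\le\epsilon,\qquad\|\mathcal A(X)+\mathcal B(Y)-q\|\le\epsilon,$$
*after solving*
$$\mathcal O\big((\rho+\kappa)\sqrt n\,(L+\ln(\rho n))\big)$$
*NT systems for matrices of order at most $2n$. If $\rho=\mathcal O(1)$ and $\epsilon\le\tau_0$, this is $\mathcal O((1+\kappa)\sqrt n\,L)$.*

*Proof:* The starting pair in (b1) is exactly centered. It satisfies (10) for problem (18) with the same $\rho$. By Lemma 1 with handicap zero, (b1) takes $\mathcal O(\rho\sqrt nL)$ iterations.

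At its end, $(X',Y')$ has residual $\nu'r_0$ with $0\le\nu'\le\nu$. The first inequality of (14), applied to (18), gives
$$X_0^{-1}\bullet X'+Y_0^{-1}\bullet Y'\le8\rho n.$$
If (b1) ends with a full predictor step, the same bound follows by taking a limit along that step.

The pair formed in (b2) therefore has a residual of norm at most $2\nu\|r_0\|\le\epsilon$, and (b3) does not change this residual. The pair also satisfies
$$\nu X_0\preceq X\preceq8\rho nX_0,\qquad \nu Y_0\preceq Y\preceq8\rho nY_0.$$
The eigenvalues of $X_0Y_0$ lie in $[\tau_0/2,3\tau_0/2]$. Hence the initial values of $a$ and $b$ satisfy
$$a^2\ge\nu^2\tau_0/2,\qquad b^2\le96\rho^2n^2\tau_0.$$
So $\mathcal O(\eta^{-1}(L+\ln(\rho n)))$ steps suffice to reach $a=b$, and the same order of further steps suffices to reach $nb^2\le\epsilon$. At that point (19) gives $X\bullet Y=\|Z\|^2\le\epsilon$.

Adding the counts for the two phases proves the bound. Finally, $\epsilon\le\tau_0$ implies $\ln n\le L$. $\square$

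**Corollary 1** *In the setting of Proposition 3, suppose that $(X_0,Y_0)\in\mathcal N(1/2,\tau_0)$, that some solution satisfies (10) with $\rho=\mathcal O(1)$, and that $\epsilon\le\tau_0$. Then Algorithm 2 solves the SDLCP with $Y=AXA^T+Q$ to accuracy $\epsilon$ in $\mathcal O((1+t^2)\sqrt nL)$ NT steps.*

*Proof:* Combine Proposition 3 and Theorem 3. $\square$

## 5 Conclusion

Monotonicity in the complexity theorem of [16] can be replaced by finiteness of the handicap, a condition that holds throughout the interior of the set of operators for which the NT direction is always uniquely defined. From a well-centered point that dominates a solution, and with suitable radii, the original algorithm needs $\mathcal O((1+\kappa)^2n^{\theta(\kappa)}L)$ iterations. The two-phase algorithm needs $\mathcal O((1+\kappa)\sqrt n(L+\ln n))$.

We have not shown that the exponent $\theta(\kappa)$ is sharp, and we have not studied local convergence. We also leave open whether the square root dependence on $\kappa$ in [11] extends to matrices.
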